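# A Short Proof of the Input-Dependence Theorem for Function-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive function can be presented to a learner by listing its graph, the complement of its graph, its undergraph or its overgraph. Jain, Martin and Stephan determined all inclusions between the four resulting learning criteria. We give a simpler proof, in which all eight noninclusions come from one short diagonalization and no earlier nonlearnability or completeness result is used. The same diagonalization also gives the oracle version of their theorem and applies to behaviourally correct learners.

**Keywords.** Inductive inference; recursion theory; presentation of data; diagonalization; high oracles.

**Mathematical Subject Classification.** 68Q32; 03D20.

## 1 Introduction to the problem

In Gold's model of inductive inference [7], a learner reads more and more data about an unknown recursive function and must eventually settle on a program for it. Usually the data are the pairs $(x,y)$ with $y=f(x)$. Jain, Martin and Stephan [8] asked what happens if the learner is instead shown the pairs with $y\neq f(x)$, with $y<f(x)$ or with $y>f(x)$. The four criteria are called $E$, $D$, $L$ and $G$. Their main theorem [8, Theorem 5] says that $L\subseteq D\subseteq E$ and $G\subseteq E$, and that there are no further inclusions.

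The inclusions are immediate. The noninclusions are obtained in [8] by two different methods.

- Six of them rest on Gold's nonlearnability theorem for positive data.
- The hardest one, $G\not\subseteq D$, and with it $E\not\subseteq D$, is deduced from a theorem on oracles [8, Theorem 8]. Its proof codes the enumeration of each r.e. set $W_e$ into a function and builds a $G$-learner which checks the data against that enumeration. It then enumerates the complements of the graphs by a distinction of four cases, and applies the $\Sigma^0_2$-completeness of $\{e: W_e\text{ is finite}\}$.

We know of no other published proof. The proof below rests on one observation: *the complement of a graph can be listed in such a way that the first $t$ data do not distinguish a value of at least $t$ from the value $0$.* So a function which grows fast enough is mistaken infinitely often for one that drops to $0$. This replaces both methods. The only recursion theory needed is that programs can be simulated and written down effectively.

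Several ingredients are old. The proof of the inclusions and the classes of Example 2 are taken from [8], whose hard example also keeps an index in $f(0)$ and uses waiting times as values. Waiting for a learner to predict zeros and then refuting it is Gold's method [7]. The class of Example 3 is a variant of the union of the eventually zero functions and the self-describing functions, due to Bārzdiņš [3] and Blum and Blum [5]. What is added here is the listing just mentioned and its use to obtain all the separations at once.

## 2 Four representations of total functions

Fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial recursive functions, and let $REC$ be the class of the total ones. For $f:\mathbb N\to\mathbb N$ put

$$E_f=\{(x,y):y=f(x)\},\qquad D_f=\{(x,y):y\ne f(x)\},$$
$$L_f=\{(x,y):y<f(x)\},\qquad G_f=\{(x,y):y>f(x)\}.$$

**Definition 1** ([7, 8]). Let $I\in\{E,D,L,G\}$. An *$I$-text for $f$* is an infinite sequence $T$ of pairs and pause symbols $\#$ whose pairs are exactly the members of $I_f$. Write $T[t]$ for $T(0)\ldots T(t-1)$. A *learner* is a recursive map $M$ from finite sequences of pairs and pauses to indices. It *$I$-learns* $f$ if, for every $I$-text $T$ for $f$, the sequence $M(T[t])$ converges to an index of $f$. The letter $I$ also denotes the collection of those subclasses of $REC$ whose members are all $I$-learnt by a single learner.

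Three classes will serve as witnesses. When a learner conjectures a function given by a finite description, it outputs an index computed from that description.

**Example 2.** *The class $R_0=\{0^n1^\infty:n\in\mathbb N\}\cup\{0^\infty\}$ is in $L$, and the class $R_1=\{1^n0^\infty:n\in\mathbb N\}\cup\{1^\infty\}$ is in $D$.*

**Proof.** For $R_0$, conjecture $0^n1^\infty$ for the least $n$ such that $(n,0)$ has appeared, and $0^\infty$ if there is none. For $R_1$, conjecture $1^n0^\infty$ for the least $n$ such that $(n,1)$ has appeared, and $1^\infty$ if there is none. □

**Example 3.** *Let $S_0$ consist of the functions $\sigma0^\infty$, where $\sigma$ is a strictly increasing, possibly empty, finite sequence of positive numbers. Let $S_1$ consist of the strictly increasing total functions whose sequence of values has the form*

$$e,\ \varphi_e(e),\ \varphi_e(\varphi_e(e)),\ \ldots\qquad(e>0).$$

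*Then $S=S_0\cup S_1$ is in $G$.*

**Proof.** Let $u(x)$ be the least $y$ such that $(x,y+1)$ has appeared so far, or $1$ if there is none. On a $G$-text for $f$, each $u(x)$ converges to $f(x)$, and the pair $(n,1)$ eventually appears iff $f(n)=0$. While no pair $(n,1)$ has appeared, conjecture the program which iterates $\varphi_{u(0)}$ starting from $u(0)$. This learns $S_1$. Otherwise take the least such $n$ and conjecture $u(0)\ldots u(n-1)0^\infty$. This learns $S_0$. □

## 3 The Basic Relationships

Given $f$, go through all pairs $(x,y)$ with $y>0$ in a fixed order, and write $(x,0)$ in place of any pair that lies on the graph of $f$. Formally, using Cantor's pairing function, which satisfies $\langle x,y\rangle\ge y$, let

$$T_f(\langle x,y\rangle)=\begin{cases}\#&\text{if }y=0;\\ (x,0)&\text{if }y>0\text{ and }y=f(x);\\ (x,y)&\text{if }y>0\text{ and }y\ne f(x).\end{cases}$$

A pair $(x,y)$ with $y>0$ occurs iff $y\neq f(x)$, and $(x,0)$ occurs iff $f(x)\ne0$. So $T_f$ is a $D$-text for $f$. Its first $t$ entries depend only on which of the equations $f(x)=y$ with $0<y<t$ are true. Hence

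$$T_f[t]\text{ does not change when values of }f\text{ that are at least }t\text{ are replaced by }0.\tag{1}$$

Call an index $i$ a *$c$-program* if $c$ is in the range of $\varphi_i$. This is an r.e. property of $i$.

**Proposition 4.** *Let $c\in\mathbb N$. If a learner $N$ outputs $c$-programs infinitely often on $T_f$ for every $f\in S_0$, then it also does so for some $f\in S_1$.*

**Proof.** Given $n$, there are exactly $2^n$ functions $p\in S_0$ with all values at most $n$. For each of them, search by dovetailing for a time $t_p>n$ such that $N(T_p[t_p])$ is a $c$-program. Let $g(n)$ be the largest time found. All searches succeed, so $g$ is recursive and $g(n)>n$. We claim:

$$\begin{gathered}\text{If }f\in S_1\text{ has no value strictly between }n\text{ and }g(n),\\ \text{then }N(T_f[t])\text{ is a }c\text{-program for some }t>n.\end{gathered}\tag{2}$$

Indeed, replacing the values of $f$ above $n$ by $0$ gives one of the functions $p$. The replaced values are at least $g(n)\ge t_p$, so $T_f[t_p]=T_p[t_p]$ by (1).

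Now let $e>0$ be an index of $g$. The function $f$ with the values $e,\,g(e),\,g(g(e)),\ldots$ is in $S_1$, and (2) applies to each of its infinitely many values $n$. □

**Theorem 5** (Jain, Martin and Stephan [8]). *The only inclusions between two distinct criteria among $E$, $D$, $L$ and $G$ are $L\subseteq D$, $D\subseteq E$, $L\subseteq E$ and $G\subseteq E$, and these four do hold.*

**Proof.** We use the usual translation of texts. Suppose that one set can be enumerated by a fixed procedure from a text for another. Running the procedure, with pauses while it waits, turns texts for the second set into texts for the first, and these can be passed on to any learner.

*The inclusions.* We have $(x,y)\in L_f$ iff $(x,0),\ldots,(x,y)$ all lie in $D_f$, so $L_f$ can be enumerated from $D_f$. Both $D_f$ and $G_f$ can be enumerated from $E_f$, since $E_f$ supplies the values of $f$. Thus $L\subseteq D\subseteq E$ and $G\subseteq E$.

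*The class $S$ is not in $D$.* The members of $S_0$ take the value $0$ and the members of $S_1$ do not. So a $D$-learner for $S$ would contradict Proposition 4 with $c=0$.

*The class $R_1$ is not in $L$, and $R_0$ is not in $G$.* For $f\in S$ let $b(x)=\min\{f(x),1\}$. Then $b\in R_1$ and $1-b\in R_0$. As $f(x)>0$ iff $(x,0)\in D_f$, the sets

$$L_b=\{(x,0):f(x)>0\},\qquad G_{1-b}=\{(x,1):f(x)>0\}\cup\{(x,y):y\ge2\}$$

can be enumerated from $D_f$. An $L$-learner for $R_1$ would therefore give a learner which converges on $T_f$ to an index of $b$. This index is a $0$-program iff $f\in S_0$. A $G$-learner for $R_0$ would give one which converges to an index of $1-b$, and this index is a $1$-program iff $f\in S_0$. Both contradict Proposition 4.

Together with Examples 2 and 3 and the inclusions, this shows the following.

- $S$ is in $G$ and $E$, but in neither $D$ nor $L$.
- $R_0$ is in $L$, $D$ and $E$, but not in $G$.
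- $R_1$ is in $D$, but not in $L$.

These are the $4+3+1$ noninclusions required. □

## 4 Oracles

The proof of the main theorem is now complete. The argument for $G\not\subseteq D$ in [8] also identifies the oracles which remove this separation, and we show that the new argument does so too.

Define $D[A]$ like $D$, but with $A$-recursive learners. A set $A$ is *high* if $K'\le_TA'$, where $K$ is the halting problem and the prime denotes the jump. A function $d$ *dominates* $h$ if $d(n)\ge h(n)$ for almost all $n$. We use one classical fact; see also [10, Section XI.1].

**Theorem 6** (D. A. Martin [9]). *A set $A$ is high iff some total $A$-recursive function dominates every total recursive function.*

The link between highness and learning is due to Adleman and Blum [1]. For earlier uses of domination in this setting see [2, 6]. The passage from $g$ to $g\circ g$ below is a standard device for interval partitions; compare [4, Section 2].

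**Theorem 7** (compare [8, Theorems 7 and 8]). *For every set $A$, the following are equivalent:*

1. *$A$ is high;*
2. *$REC\in D[A]$;*
3. *$G\subseteq D[A]$;*
4. *$S\in D[A]$.*

**Proof.** Item 2 clearly implies item 3, which implies item 4 by Example 3.

To see that item 4 implies item 1, let an $A$-recursive learner $N$ $D$-learn $S$, and suppose that $A$ is not high. Define $g$ as in Proposition 4, with $c=0$. Then $g$ is $A$-recursive and (2) holds as before. By Theorem 6, some recursive $h$ satisfies $h(n)>g(g(n))$ for infinitely many $n$. By enlarging $h$ we may assume that it is increasing and that $h(n)>n$ for all $n$. Let $e>0$ be an index of $h$, and let $f\in S_1$ have the values $e,h(e),h(h(e)),\ldots$

Whenever $h(n)>g(g(n))$, the function $f$ has at most one value strictly between $n$ and $g(g(n))$, because a value $v>n$ is followed by $h(v)\geq h(n)$. Hence (2) applies to $n$ or to $g(n)$. So $N$ outputs $0$-programs infinitely often on $T_f$, although $f$ has no zero. This is a contradiction.

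That item 1 implies item 2 is shown by learning by enumeration. Let $d\le_TA$ dominate all recursive functions. On data $\tau$, find the least $\langle i,k\rangle$ such that, for all $x<|\tau|$, the computation $\varphi_i(x)$ halts within $k+d(x)$ steps and $(x,\varphi_i(x))$ does not occur in $\tau$. Then output $i$. The search ends, since an index of a large constant function qualifies when $k$ is large.

Along a $D$-text for $f\in REC$, a pair that is rejected stays rejected. A pair that is never rejected satisfies $\varphi_i=f$. Such a pair exists, because $d$ dominates the running time of any program for $f$. So the learner converges to an index of $f$. □

**Remark 8.** A *behaviourally correct* learner only has to output correct indices from some point on, and these need not converge. Each nonlearnability proof above produces a wrong conjecture infinitely often, and none uses a limiting index in an essential way. The translations of texts are also unaffected. So Theorem 5 holds for behaviourally correct learning, with the same three witnesses. Likewise, $S$ has an $A$-recursive behaviourally correct learner from $D$-texts iff $A$ is high.

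## 5 Conclusion

All eight separations between the four modes of input have the same cause: on the text $T_f$, a learner cannot decide in the limit whether a function $f\in S$ has a zero. Each of the three witnesses is learnable in a mode where a single datum settles the corresponding question. Each is unlearnable in a mode whose data can be produced from $T_f$. For $D$-texts, an oracle overcomes the obstacle exactly when it computes a dominating function.

The further results of [8] on inference degrees, additional information and teams, and the two conjectures stated there, are not addressed here.

## References

1. Leonard Adleman and Manuel Blum. Inductive inference and unsolvability. *Journal of Symbolic Logic*, 56:891–900, 1991.
2. George Barmpalias and Frank Stephan. Algorithmic learning of probability distributions from random data in the limit. arXiv:1710.11303, 2017.
3. Jānis Bārzdiņš. Two theorems on the limiting synthesis of functions. *Theory of Algorithms and Programs*, I:82–88. Latvian State University, 1974.
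4. Andreas Blass. Combinatorial cardinal characteristics of the continuum. *Handbook of Set Theory*, 395–489. Springer, 2010.
5. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
6. Lance Fortnow, William Gasarch, Sanjay Jain, Efim Kinber, Martin Kummer, Stuart Kurtz, Mark Pleszkoch, Theodore Slaman, Robert Solovay and Frank Stephan. Extremes in the degrees of inferability. *Annals of Pure and Applied Logic*, 66:231–276, 1994.
7. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
8. Sanjay Jain, Eric Martin and Frank Stephan. Input-dependence in function-learning. *Theory of Computing Systems*, 45:849–864, 2009.
9. Donald A. Martin. Classes of recursively enumerable sets and degrees of unsolvability. *Zeitschrift für Mathematische Logik und Grundlagen der Mathematik*, 12:295–310, 1966.
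10. Robert Soare. *Recursively Enumerable Sets and Degrees.* Springer-Verlag, Heidelberg, 1987.
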